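# Uncomputability of the Large-Market Limit in Multiproduct Dynamic Price Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic (fluid) games are used to predict the outcome of dynamic price competition in large markets. We show that, in general, neither they nor any other computable approximation can predict the revenue of the exact equilibrium. We study multiproduct duopolies with stationary linear demand, Poisson sales and interval price constraints. One firm holds all the limited stocks, and the rival's prices do not enter the demand for those stocks. The Markov perfect equilibrium is unique. Given a Turing machine, we construct such a market with two limited products, each stocked far above its largest possible expected demand. If the machine never halts, the stock-holding firm earns its fluid revenue up to an exponentially small error. If it halts, the firm's limiting revenue is nearly the cartel revenue, an arbitrarily large multiple of the fluid revenue. Hence no algorithm approximates the limit within any constant factor. In other markets of this kind, revenue swings between the two levels forever as the market grows. The constructions use many rival products and one fixed price, and they survive small perturbations of demand within the class. Demand can be taken to be symmetric, or to have only substitutes. If it has both properties, the firm's scaled revenue converges to a computable limit at a square-root rate.

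*Keywords:* revenue management; dynamic pricing; stochastic game; fluid limit; undecidability

## 1. Introduction

Revenue management (RM) relies on the principle that a large stochastic market resembles its deterministic counterpart. For a monopolist this is a theorem. When demand and capacity are multiplied by $k$, a fluid model gives the optimal revenue up to $O(\sqrt{k})$ (Gallego and van Ryzin 1994, 1997).

Gallego and Hu (2014) carry the principle over to competition. They describe the equilibria of the fluid game through constant shadow prices, which vanish for stocks that are not exhausted. They also argue that the resulting policies are approximate equilibria of the stochastic game. An approximate equilibrium need not be close to an exact one, however, so a basic question remains. What do firms earn in the *exact* equilibrium of a large market? If the fluid game gives the wrong answer, one would like a better limit model.

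We provide two main contributions. First, we show that no computable limit model is correct for all multiproduct markets with linear demand. Take a Turing machine whose output bit changes only at geometrically spaced times. We build a duopoly whose unique equilibrium at scale $k$ carries out the first $k$ steps of the machine. Equilibrium revenue, as a share of cartel revenue, is close to the average output bit over those steps. It follows that the limiting revenue cannot be approximated by any algorithm, and that it need not exist.

This happens where the fluid approximation looks safest. Demand is stationary and diagonally dominant. Only two products have limited stock, and a stockout is exponentially unlikely under every pair of policies. The fluid game is just a repetition of one static game with a unique equilibrium.

Second, we identify conditions that restore a limit. We work throughout with markets in which one firm holds the limited stocks and the rival's prices do not enter their demand. In this class the negative result holds for symmetric demand, and it also holds for pure substitutes. When both conditions are imposed, the stock-holding firm's scaled revenue converges to a computable limit at rate $k^{-1/2}$.

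The negative results are worst-case results. Our markets have extreme elasticities, one product with a fixed price, and a rival whose product line grows with the machine. They limit what a general theory can assert and are not meant to describe a typical market.

### 1.1. Literature Review

For a monopolist, the fluid approach is well developed. In the single-product case, re-solving the fluid problem has bounded regret under a nondegeneracy condition (Wang and Wang 2022).

Under competition, exact equilibria are known for a homogeneous product (Dudey 1992, Martínez-de-Albéniz and Talluri 2011). For differentiated products, Lin and Sibdari (2009) prove existence under logit demand. Betancourt et al. (2024) give conditions for existence and uniqueness, characterize continuous-time prices by differential equations, and study the incentive to shift demand to a rival. Our concern is the behavior of such equations as the market grows. The closest paper is Gallego and Hu (2014). We use a multiproduct version of their stochastic game, with their scaling and their treatment of stockouts.

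Several obstacles to limit theorems are known for other dynamic games. Bressan and Shen (2004) show that the Hamilton–Jacobi systems of differential games can be ill posed. Renault and Ziliotto (2014) give stochastic games whose equilibrium payoff sets diverge as players become patient. Ummels and Wojtczak (2011) prove that the existence of equilibria with prescribed payoffs is undecidable in certain multiplayer stochastic games. In our setting the equilibrium is unique and computable at each scale, and it is the limit that cannot be computed.

Results similar in spirit concern the stability of queueing networks (Gamarnik and Katz 2009) and spectral gaps (Cubitt et al. 2015). We know of no earlier result of this kind for RM.

We borrow four ideas. Clipped best responses serve as arithmetic gates, as in Daskalakis et al. (2009). Sums of such gates approximate smooth functions by a standard ridge-function argument (see Pinkus 1999). Our coding of symbols by differences is related to universality constructions for number-conserving cellular automata (Morita and Imai 2001, Imai and Alhazov 2010). The positive result uses the doubling method of Crandall and Lions (1984). The main work is to make the continuous-time equilibrium equations execute the computation from zero terminal values, and to prevent errors from accumulating.

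## 2. The Model

For $n\in\mathbb Z_+^m$, let $I(n)=\{j:n_j>0\}$. For a function $Z$ of $n$, let $\nabla_jZ(n)=Z(n)-Z(n-e_j)$ and $\nabla Z(n)=(\nabla_jZ(n))_{j\in I(n)}$. We call the states $n-e_j$, $j\in I(n)$, the *predecessors* of $n$. Lipschitz constants refer to the maximum norm, and $\operatorname{clip}_K$ is the projection onto an interval $K$.

### 2.1. Assumptions

Firms A and B each sell finitely many products over a horizon $[0,T]$. Each price is chosen from a compact interval in $\mathbb R_+$, which may be a single point. Demand rates are
$$d(p)=a-Mp .$$
Products $1,\dots,m$ belong to A and have positive integer stocks $C=(C_1,\dots,C_m)$. We call them *limited*. All other products are in unlimited supply.

A product that has sold out posts its choke price. That is, if $I$ is the set of limited products in stock, we solve $d_j=0$ for the prices of the other limited products and substitute. This gives demand rates $d^I$ and revenue rates $r_A^I,r_B^I$.

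**Assumption 1 (Demand).** *We have $a>0$, and $M+M^{\mathsf T}$ is positive definite. For every $I$, each available product has positive demand at all feasible prices.*

**Assumption 2 (Limited Products).** *The prices of firm B do not enter $d_1,\dots,d_m$.*

A *market* is a set of data satisfying both assumptions. It is *symmetric* if $M=M^{\mathsf T}$, as when demand comes from a representative consumer with quadratic utility. It has *substitutes* if $M_{ij}\le0$ for all $i\ne j$. A *$\delta_0$-perturbation* changes each entry of $(a,M)$ by at most $\delta_0$ and preserves Assumption 2.

### 2.2. The Stochastic Game and Its Fluid Counterpart

At scale $k$, sales have Poisson intensities $kd^I$ and the initial stock is $kC$. Equivalently, intensities are $d^I$ and the horizon is $kT$. We use the second form.

A Markov policy is a measurable map from the remaining time $s$ and the inventory $n$ to a firm's prices. A pair of policies is a *Markov perfect equilibrium* if each maximizes its firm's expected revenue against the other from every $(s,n)$.

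Stocks are *ample* if $Td_j(p)<C_j$ for all $j\le m$ and all feasible $p$. No capacity constraint can then bind in the fluid game, where sales equal their rates. Its open-loop equilibrium repeats the static Bertrand equilibrium. We write $v^{\rm fl}$ for A's revenue in that equilibrium, and $\Pi=T\max_p(r_A+r_B)$ for the fluid revenue of a cartel.

## 3. Equilibrium

### 3.1. Existence and Uniqueness

For shadow prices $\mu\in\mathbb R^I$, consider the *stage game* in which A maximizes $r_A^I-\sum_{j\in I}\mu_jd_j^I$ and B maximizes $r_B^I$.

**Proposition 1 (Unique Equilibrium).** *The stage game has a unique equilibrium, and A's payoff $H^I(\mu)$ in it is Lipschitz in $\mu$. The stochastic game has a Markov perfect equilibrium that is unique up to null sets of times. Firm A's value is the unique solution of*
$$\partial_sV(s,n)=H^{I(n)}(\nabla V(s,n)),\qquad V(0,n)=0. \tag{1}$$

We write $V^k=V(kT,kC)$ for A's equilibrium revenue at scale $k$.

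For a monopolist, the envelope theorem gives $\partial H/\partial\mu_j=-d_j$. Equation (1) then preserves order, and the influence of a stockout spreads through the inventory states at the rate of sales. Under competition, the derivative also contains the effect of the rival's price response. That term can have either sign and any size.

### 3.2. Universality

A *machine* is a deterministic Turing machine with tape cells $0,1,2,\dots$. It starts at cell 0 of an otherwise blank tape and runs forever, possibly idling. Cell 0 always holds one of two reserved symbols, used nowhere else, which represent an output bit. Let $o(t)\in\{0,1\}$ be this bit in the $t$th configuration, $t\ge1$, and let
$$f(k)=\frac1k\sum_{t=1}^k o(t).$$
The machine is *slow* if any two times $t<t'$ at which the bit changes satisfy $t'\ge2t$.

**Theorem 1 (Universality).** *Choose one of the two properties, symmetry or substitutes. Given a slow machine and a rational $\epsilon\in(0,1)$, one can compute a market with rational data and the chosen property, together with a rational $\delta_0>0$. The market has $m=2$ and $C=(1,2)$. Every $\delta_0$-perturbation of it is a market in which $M$ is strictly diagonally dominant by rows and the following hold:*

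(i) *$Td_j(p)\le\epsilon C_j$ for $j=1,2$ and all feasible $p$. Moreover, $0<v^{\rm fl}\le\epsilon\Pi$, and B's expected revenue at scale $k$ is at most $\epsilon k\Pi$.*

(ii) *For every $k\ge1$,*
$$\left|\frac{V^k}{k\Pi}-f(k)\right|\le\epsilon .$$

(iii) *There is $c>0$ such that $|V^k-kv^{\rm fl}|\le e^{-ck}$ whenever $f(k)=0$.*

(iv) *If the machine's configuration is eventually constant, then $V^k/k$ converges.*

By (i), a stockout has exponentially small probability under any policies. A firm can therefore gain only an exponentially small amount by deviating from static Bertrand pricing. That policy is an asymptotic equilibrium in the sense of Gallego and Hu (2014). By (ii), it may still earn an arbitrarily small fraction of the exact equilibrium revenue.

### 3.3. Applications

Each corollary holds among symmetric markets and, separately, among markets with substitutes. In both cases the markets have rational data and two limited products with ample stocks.

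**Corollary 1 (Uncomputable Limit).** *Fix $\Gamma>1$. No algorithm distinguishes markets with $V^k=kv^{\rm fl}+o(1)$ from markets in which $\lim_k V^k/k$ exists and exceeds $\Gamma v^{\rm fl}$. No algorithm approximates $\lim_k V^k/k$ within a factor $\Gamma$, even if the limit is promised to exist.*

**Corollary 2 (Nonconvergence).** *For every $\epsilon>0$ there is a market with $\liminf_k V^k/(k\Pi)\le\epsilon$ and $\limsup_k V^k/(k\Pi)\ge1-\epsilon$. The same holds for all sufficiently small perturbations of it.*

**Corollary 3 (Cost of a Finite Market).** *For every $\Gamma>1$ there are a fixed market and $\gamma>0$ such that no deterministic multitape Turing machine, given $k$ in binary, approximates $V^k$ within a factor $\Gamma$ in $O(k^\gamma)$ steps.*

Corollary 3 needs no complexity assumption. In this market, even a rough estimate takes time polynomially related to the number of inventory states.

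### 3.4. Symmetric Substitutes

The two properties in Theorem 1 cannot be required together.

**Theorem 2 (Computable Limit).** *In every symmetric market with substitutes, there are constants $v$ and $c$ such that $|V^k/k-v|\le c/\sqrt k$ for all $k$. For rational data, $c$ can be computed, and $v$ can be computed to any accuracy.*

Here $m$ is arbitrary and stocks need not be ample. We do not claim that $v$ equals the revenue in the fluid game.

## 4. The Construction

We first write the machine's history into the shadow prices of a function $U_0$ on the inventory lattice. We then design equations of the form (1) whose solution builds $U_0$ state by state. Finally, we find a market that produces these equations.

Fix $\rho\le\epsilon/10$ with $1/\rho$ an integer. Put $\theta=1/32$ and $L=c_1\rho^{-2}$, where $c_1$ is a sufficiently large absolute integer.

### 4.1. A Computation Written in Shadow Prices

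Let $\xi_x(i)$ be the content of cell $i$ in configuration $x$, including the machine's state if the head is there. Negative cells are blank. Let $h(x)$ be the head position.

Assign to the state $n=(x,y)$ the cell $z=z(n)=y-2x+1$. An *interior* state, one with $x,y\ge1$, gets the label
$$\sigma(n)=\bigl(y\bmod2;\ \xi_x(z),\xi_x(z-1),\xi_x(z-2),\xi_x(z-3)\bigr).$$
States on the axes get the label $\#$. Number the finitely many possible labels by distinct powers of two, $\chi(\cdot)$, with $\chi(\#)=1$ and largest value $X$. Set
$$D=8LX/\rho,\qquad R=4D,\qquad\kappa=R^{-3},$$
and define
$$\Theta(n)=\sum_{t=1}^{\min(x,\lceil y/2\rceil)}(1-o(t)),\qquad U_0(n)=L\bigl[2X(x+y)+\chi(\sigma(n))-1\bigr]+D\,\Theta(n).$$
We call $u(n)=\nabla U_0(n)$ the *code* of $n$. Let $\pi=(1,2)$.

**Lemma 1 (Codes).** *One can compute a finite set $\mathcal U\subset(L\mathbb Z\cap[L,2D])^2$ that contains every interior code and whose elements have distinct differences $u_2-u_1$. On the axes, away from the origin, the code is $2LX$. For interior $n$:*

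(a) *if $z\le-5$, then $u(n)=u(n-e_1)$;*

(b) *if $z\ge x+6$, then $u(n)=u(n-2e_2)$;*

(c) *if $x\ge3$, $z\ge1$, $|z-h(x)|\ge7$ and $o(x)=o(x-1)$, then $u(n)=u(n-\pi)$.*

### 4.2. Dynamics

Fix a $C^1$ piecewise polynomial $\psi:\mathbb R\to[0,1]$ with rational data, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. For two-dimensional and scalar arguments, respectively, let
$$b(v)=\bigl[1+\rho(\theta v_1+(1-\theta)v_2)\bigr]\psi(v_1)\psi(v_2),\qquad b(v)=(1+\rho v)\psi(v).$$
Define
$$F_0^{\{1,2\}}(u)=1-\sum_{\hat u\in\mathcal U}b(u-\hat u),\qquad F_0^{\{j\}}(u)=1-b(u-2LX),\qquad F_0^\emptyset=0 .$$
For $I\neq\emptyset$, $F_0^I$ equals 1 except in disjoint *wells* of radius 2 around the codes. It vanishes at each code and takes values in $[-2\rho,1]$.

**Definition 1 (Accuracy).** A family of Lipschitz functions $F^I:\mathbb R^I\to\mathbb R$ is *accurate* if $F^\emptyset=0$ and, for $I\ne\emptyset$, the function
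$$F^I(u)-F_0^I(u)+\kappa\sum_{j\in I}u_j$$
is bounded in absolute value by $\kappa/4$ and is $\kappa/4$-Lipschitz on $[-R,R]^I$.

**Proposition 2 (Simulation).** *Let the machine be slow and $F$ accurate. Let $W$ solve $\partial_\tau W=F^{I(n)}(\nabla W)$ with $W(0,\cdot)=0$, and put $W_k=W(Dk,(k,2k))$. Then:*

(i) *$|W_k/(Dk)-1+f(k)|\le2\rho$ for every $k$;*

(ii) *if $f(k)=0$, then $|W_k-DkF^{\{1,2\}}(0)|\le2e^{-k/R}$;*

(iii) *if the configuration is eventually constant, then $W_k/k$ converges.*

At each state, $W$ rises at nearly unit speed until its gradient meets a well, and there it settles. The predecessors have settled earlier, and the difference between their values selects the correct well. Every step with output 0 delays the states beyond it by about $D$. In the market below, a settled state earns nearly the cartel revenue rate, and an unsettled state earns almost nothing.

### 4.3. The Market

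**Proposition 3 (Realization).** *For either property in Theorem 1, one can compute a rational market with that property, $m=2$ and $C=(1,2)$, together with a rational $\delta_0>0$. Every $\delta_0$-perturbation is a market in which $M$ is strictly diagonally dominant by rows and:*

(i) *the family $F^I(u)=4T\,[H^\emptyset-H^I(-u/R)]$ is accurate;*

(ii) *$4TH^\emptyset\in[1+2\rho,1+4\rho]$ and $4\Pi\in[1,1+8\rho]$;*

(iii) *$Td_1$, $Td_2$ and all $4Tr_B^I$ are at most $\rho$ at all feasible prices.*

In the construction, firm A sells the two limited products, a substitute for each, and a main product at a fixed price. Its optimal prices reveal its shadow prices. Firm B's best response evaluates a prescribed function of them, and this response determines the demand for A's main product.

## 5. Conclusion

Uniqueness of equilibrium, linear demand and ample capacity do not make a large competitive market predictable. A theorem that computes the first-order equilibrium revenue needs further structure. In our class, symmetry and substitutability together supply that structure, and neither does so alone. Approximate equilibria remain easy to find, but their revenues can be far from those of the exact equilibrium.

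Our proofs do not cover single-product firms, logit demand, or markets in which every stock is proportional to $k$. We leave open whether the limit is uncomputable in those settings.

## Appendix. Proofs

**Proof of Proposition 1.** Fix $I$. The matrix $\tilde M$ of $d^I$ is a Schur complement of $M$. It inherits a positive definite symmetric part and the zeros required by Assumption 2. Let $\tilde M_0$ keep only the entries linking products of the same firm.

Stage payoffs are concave in own prices. The stage equilibria are therefore the solutions of an affine variational inequality on the price box, with matrix $\tilde M+\tilde M_0^{\mathsf T}$. This matrix has a positive definite symmetric part. So the solution is unique, Lipschitz and piecewise affine in $\mu$. The limited demands are bounded and independent of B's prices, so A's maximized payoff $H^I$ is Lipschitz. Hence (1) has a unique solution.

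Against a fixed Markov policy, a firm faces a finite-state control problem whose Bellman equation is a Lipschitz system of differential equations. A Markov policy is optimal from every state exactly when it attains the Bellman maximum at almost every time (see Brémaud 1981, Chap. VII). Firm B's shadow-price terms do not depend on its own prices. A pair of policies is thus an equilibrium exactly when it plays the stage equilibrium at $\mu=\nabla V$ almost everywhere, where $V$ is A's value. This forces (1). Conversely, the solution of (1) defines such a pair. $\square$

**Proof of Theorem 1.** Take the market of Proposition 3, or a perturbation of it. Put $s=T\tau/D$ and $W(\tau,n)=R\,[sH^\emptyset-V(s,n)]$. Then $W$ solves the equation in Proposition 2, and
$$\frac{4V^k}{k}=4TH^\emptyset-\frac{W_k}{Dk},\qquad 4v^{\rm fl}=4TH^\emptyset-F^{\{1,2\}}(0)\in[\rho,5\rho].$$
Part (i) follows from this and Proposition 3. Proposition 2(i) gives $4V^k/k\in[f(k),f(k)+6\rho]$. Dividing by $4\Pi\in[1,1+8\rho]$ gives (ii). Parts (iii) and (iv) follow from the other two parts of Proposition 2, with $c=1/R$. $\square$

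**Proof of Corollaries 1–3.** Given a Turing machine, simulate it with output bit 0. If it halts, set the bit to 1 and idle. The simulating machine is slow. If the given machine never halts, then $V^k=kv^{\rm fl}+o(1)$. If it halts, the limit exists and is at least $(1-\epsilon)v^{\rm fl}/\epsilon$. The number $v^{\rm fl}$ is computable. With $(1-\epsilon)/\epsilon>\Gamma^2$, either algorithm in Corollary 1 would therefore decide halting.

Next, let $S\subset\mathbb N$ be such that $j\in S$ can be decided on one tape in $O(2^j)$ steps. Consider a machine that works in stages. In stage $j$ it decides whether $j\in S$, writes the answer in cell 0, and runs a $j$-digit counter in base $\Lambda$ through all its values.

The counter takes between $\Lambda^j$ and $c\Lambda^j$ steps, with $c$ independent of $\Lambda$. The $j$th answer is thus written by time $c'\Lambda^{j-1}$, with $c'$ independent of $\Lambda$, and stays until time $\Lambda^j$ at least. For large $\Lambda$ the machine is slow, and Theorem 1 gives
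$$\bigl|V^k/(k\Pi)-\mathbf 1_S(j)\bigr|\le2\epsilon\qquad\text{at }k=\Lambda^j .$$
Taking $S$ to be the even numbers proves Corollary 2.

The time hierarchy theorem (Hartmanis and Stearns 1965) gives a set of binary numerals that is decidable in time $O(2^{2^\ell/8})$ but not in time $O(2^{2^\ell/32})$, where $\ell$ is the input length. This set $S$ is decidable on one tape in $O(2^j)$ steps, but on no multitape machine in $O(2^{j/32})$ steps. For small $\epsilon$, a factor-$\Gamma$ estimate of $V^{\Lambda^j}$ decides $S$. Corollary 3 follows with $\gamma=1/(64\log_2\Lambda)$. $\square$

The next lemma is used twice.

**Lemma 2 (Gradient Bound).** *Let $\partial_sZ=\Phi^{I(n)}(\nabla Z)$ and $Z(0,\cdot)=0$, with $\Phi$ Lipschitz, and let $\bar u_j>0$. Suppose that on the box $|u_j|\le\bar u_j$ each $\Phi^I$ is strictly decreasing in each coordinate. Suppose also that on this box $\Phi^I(u)-\Phi^{I\setminus j}(u_{-j})$ is negative when $u_j=\bar u_j$ and positive when $u_j=-\bar u_j$. Then $|\nabla_jZ|<\bar u_j$ everywhere.*

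*Proof.* Work in a finite box of states containing the origin. At the first time a bound is reached, choose a state $n$ that reaches it and has the smallest coordinate sum. Say $\nabla_jZ(n)=\bar u_j$. For $i\in I(n)\setminus j$,
$$\nabla_iZ(n)-\nabla_iZ(n-e_j)=\nabla_jZ(n)-\nabla_jZ(n-e_i)\ge0 .$$
If $n_j\ge2$, minimality also gives $\nabla_jZ(n)>\nabla_jZ(n-e_j)$. Whether $n_j\ge2$ or $n_j=1$, the hypotheses yield $\partial_s\nabla_jZ(n)<0$. This is impossible at a first hitting time. The lower bound is symmetric. $\square$

**Proof of Theorem 2.** *Step 1. Monotonicity.* Each $\tilde M$ is symmetric and positive definite with nonpositive off-diagonal entries. Put $\hat M=\tilde M+\tilde M_0$, and extend $\mu$ by zeros. Symmetry and Assumption 2 give $\tilde M_0\mu=\hat M\mu/2$. The vector of own-price derivatives of the stage payoffs is therefore $\tilde a-\hat M(p-\mu/2)$, where $\tilde a$ is the intercept of $d^I$.

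Consequently $q=p-\mu/2$ maximizes the supermodular function $\tilde a^{\mathsf T}q-q^{\mathsf T}\hat Mq/2$ on the price box shifted by $-\mu/2$. The unique maximizer moves down when the box does (Topkis 1998), so B's prices are nonincreasing in $\mu$. Firm A's payoff is nondecreasing in B's prices and strictly decreasing in each $\mu_j$. Hence $H^I$ is strictly decreasing in each coordinate.

*Step 2. Bounded shadow prices.* Let $\omega>0$ solve $\sum_{i\le m}M_{ji}\omega_i=1$ for $j\le m$. Such a vector exists because this block of $M$ has a nonnegative inverse. The Schur complement formula gives $\sum_{i\in I}\tilde M_{ji}\omega_i\ge1$ for $j\in I$. At the same prices for the other products,
$$\mu\cdot d^I-\mu\cdot d^{I\setminus j}=(\tilde M\mu)_j\,d_j^I/\tilde M_{jj}.$$
If $|\mu_i|\le\Lambda\omega_i$ for all $i$ and $\mu_j=\pm\Lambda\omega_j$, then $\pm(\tilde M\mu)_j\ge\Lambda$. Also, $H^I(\mu)$ differs from $-\min_p\mu\cdot d^I$ by at most the largest revenue rate. For large $\Lambda$, Lemma 2 therefore applies and bounds $\nabla V$.

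*Step 3. Comparison of scales.* By Step 2, the functions $v_k(t,x)=V(kt,kx)/k$ are uniformly Lipschitz in $x$. Fix $k,l$ and put $\varepsilon=\min(k,l)^{-1/2}$. We claim that
$$v_k(t,x)-v_l(t,x')\le c\,(\varepsilon+|x-x'|)$$
for $t\le T$ and grid points $x,x'\le C$ supported in $I$. We use induction on $|I|$, the case $I=\emptyset$ being trivial. Over these points, maximize
$$v_k(t,x)-v_l(t,x')-\|x-x'\|_2^2/(2\varepsilon)-c'\varepsilon t,$$
where $c'$ exceeds the Lipschitz constant of $H^I$. Comparing $x'$ with the grid point nearest $x$ shows that $|x-x'|=O(\varepsilon)$ at a maximizer.

Suppose that $t>0$ and $x_j,x'_j>0$ for all $j\in I$. Comparison with the predecessors gives
$$\nabla_jV(kt,kx)+\varepsilon/2\ \ge\ (x_j-x'_j)/\varepsilon\ \ge\ \nabla_jV(lt,lx')-\varepsilon/2 .$$
By Step 1 the time derivative of the objective is then negative, a contradiction. So either $t=0$, or some $x_j$ and $x'_j$ are both $O(\varepsilon)$. The Lipschitz bound and the induction hypothesis show that the maximum is $O(\varepsilon)$. This proves the claim for nearest grid points, and the Lipschitz bound extends it to the others.

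Hence $|V^k/k-V^l/l|\le c\varepsilon$. All constants are computable, and so is each $V^k$, by (1). $\square$

**Proof of Lemma 1.** The label of $n-e_1$ shows cells $z-1,\dots,z+2$ of configuration $x-1$, which determine $\xi_x(z)$. The label of $n-e_2$ supplies the rest of $\sigma(n)$. If $y=1$, the lower cells are blank. If $x=1$, then $\xi_1(z)$ is the initial head cell when $y=1$ and is blank otherwise. So the two predecessor labels always determine $\sigma(n)$. They are different unless $n=(1,1)$.

Next,
$$\nabla_1\Theta=\mathbf 1\{z\ge0\}(1-o(x)),\qquad\nabla_2\Theta=\mathbf 1\{z\le0,\ y\text{ odd}\}\bigl(1-o(\tfrac{y+1}2)\bigr).$$
Both equal 1 exactly when $z=0$ and $o(x)=0$, and this can be read from $\sigma(n)$. We have
$$u_2(n)-u_1(n)=L\bigl[\chi(\sigma(n-e_1))-\chi(\sigma(n-e_2))\bigr]+D\,[\nabla_2\Theta-\nabla_1\Theta].$$
Since $LX<D/2$, this number determines both brackets. A nonzero difference of powers of two determines the two powers. We thus recover the predecessor labels, then $\sigma(n)$, then $\nabla\Theta$, and finally $u(n)$. Apply this decoding to every multiple of $L$ in $[-2D,2D]$, and keep the results that have the given difference and lie in $[L,2D]^2$. This gives $\mathcal U$.

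In (a) and (b), all cells shown in the relevant labels are blank, and the parities agree. In (c), the labels show cells $z-4,\dots,z+2$, on which configurations $x-2$, $x-1$ and $x$ agree. In each case the formulas above give equal values of $\nabla\Theta$. $\square$

Perturbing the equation adds an error at every state. The next lemma shows that the differences between neighboring errors stay small.

**Lemma 3 (Errors).** *Let the machine be slow and $\delta\le1/64$. For each $\hat u\in\mathcal U$, let $\phi_{\hat u}(w)-\theta w$ be $\delta$-Lipschitz and bounded in absolute value by $\delta$ on $\mathbb R$. Suppose that $E(0)=0$, that $|\nabla E|\le\delta$ along the axes, and that at interior states*
$$E(n)=E(n-e_2)+\phi_{u(n)}(w(n)),\qquad w(n)=E(n-e_1)-E(n-e_2).$$
*Then $\nabla E=O(\delta)$, with an absolute constant.*

*Proof.* Work in a box $[0,N]^2$, and let $\bar w$ be the maximum of $|w|$ there. The recursion gives
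$$\nabla_2E=\theta w+O(\delta),\qquad\nabla_1E=(\theta-1)w+O(\delta),\qquad|E(n)|\le\delta(x+y). \tag{2}$$
For a vector $v$, let $J_v(n)=E(n)-E(n-v)$. When $n$ and $n-v$ are interior, subtracting their recursions gives
$$J_v(n)=\theta_nJ_v(n-e_1)+(1-\theta_n)J_v(n-e_2)+\Delta_n. \tag{3}$$
Here $\theta_n\in[1/64,1/16]$ and $|\Delta_n|\le2\delta$, and $\Delta_n=0$ if $u(n)=u(n-v)$.

*Step 1. Below the tape.* For $x\ge1$ we have $|\nabla_1E|\le\delta+2^{z+4}\bar w$. This is immediate if $z\ge-4$ or $y=0$. Otherwise it follows by induction from (3) with $v=e_1$ and Lemma 1(a), since $4\theta_n+(1-\theta_n)/2\le1$. Thus $|\nabla_1E|\le\delta+\theta\bar w$ when $z\le-9$. The identity
$$J_\pi(n)=\nabla_1E(n)+\nabla_2E(n-e_1)+\nabla_2E(n-e_1-e_2) \tag{4}$$
then gives $|J_\pi|\le3\theta\bar w+O(\delta)$ when $z\le-9$ and $y\ge2$.

*Step 2. On the tape.* Let $-9<z(n)<x+6$. If $x<12$, then $w(n)=O(\delta)$ by (2). Otherwise run a random walk from $n$, with the transition probabilities in (3) for $v=\pi$. Stop it when $z=-9$ or its column falls below $x/2$. Then $J_\pi(n)$ is the expected final value of $J_\pi$ plus the expected sum of the terms $\Delta$ met before stopping.

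By Lemma 1(c), such a term can be nonzero only if $-9<z\le0$, or $|z-h|\le6$, or the output changes in the current column. At each step, $z$ and $z-h$ rise by at most 3 with probability at most $1/16$, and otherwise fall by 1. So the conditional means of $2^z$ and $2^{z-h}$ are multiplied by at most $31/32$ per step. The first two sets are therefore visited $O(1)$ times on average. Slowness leaves at most two columns in $[x/2,x]$ with an output change, and each is visited at most 64 times on average. The terms $\Delta$ contribute $O(\delta)$.

To fall below column $x/2$, the walk needs $q=\lfloor x/2\rfloor+1$ horizontal steps. As $z$ stays above $-9$, these must occur among its first $5q+14$ steps. The probability is at most $(17/16)^{5q+14}2^{-q}$, which is exponentially small in $x$. The final value on that event is $O(\delta x)$ by (2).

Hence $|J_\pi(n)|\le3\theta\bar w+O(\delta)$. By (2), (4) and Step 1, all interior states with $z<x+6$ satisfy
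$$|w|\le\frac{5\theta}{1-\theta}\,\bar w+O(\delta)\le\bar w/6+O(\delta). \tag{5}$$

*Step 3. Above the tape.* By (2) and (5), $|J_{2e_2}|\le\theta\bar w/3+O(\delta)$ where $z=x+5$. The same bound holds on the axis $x=0$. By (3) and Lemma 1(b), it extends to all states with $z\ge x+6$. At interior states in this region, therefore,
$$|w(n)+w(n-e_2)|\le\bar w/3+O(\delta).$$
Also $w(n)=\nabla_2E(n-e_1)-\nabla_1E(n-e_2)$, so
$$|w(n)-(1-\theta)w(n-e_2)|\le\theta\bar w+O(\delta).$$
Eliminating $w(n-e_2)$ gives $|w(n)|\le\bar w/2+O(\delta)$. With (5), this yields $\bar w=O(\delta)$ uniformly in $N$. $\square$

**Proof of Proposition 2.** On $[-R,R]^I$, the difference $F-F_0$ is $3\kappa$-Lipschitz and bounded by $3\kappa R$. The Lipschitz constant of $F$ there is at most an absolute constant $c_2\ge1$. We take $c_1$ large enough for all the inequalities below, and in particular so that
$$5c_2e^{-\rho L/8}<\rho/8. \tag{6}$$

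*Step 1. A stationary solution.* For $\hat u\in\mathcal U$ and $|w|,|\phi|\le1/2$, we have $F_0(\hat u+(\phi-w,\phi))=-\rho(\phi-\theta w)$. By contraction, the equation $F(\hat u+(\phi-w,\phi))=0$ has a unique solution $\phi_{\hat u}(w)$ in this range. The difference $\phi_{\hat u}(w)-\theta w$ is bounded by $\delta=3\kappa R/\rho$ and is $\delta$-Lipschitz. Extend this difference by constants outside $[-1/2,1/2]$.

Likewise, each $F^{\{j\}}$ has a zero within $\delta$ of $2LX$. Use the offsets of these zeros as the increments of $E$ along the axes, and define $E$ as in Lemma 3. That lemma gives $|\nabla_jE|\le1/10$, so the extension is never used. Thus $U=U_0+E$ satisfies $F^{I(n)}(\nabla U(n))=0$ for all $n$.

*Step 2. A solution that never settles.* Let $\bar W$ solve the same initial value problem as $W$, but with $F^\emptyset$ replaced by 1. Since $F_0^I=1$ on $[-1,1]^I$ for $I\ne\emptyset$, accuracy gives the hypotheses of Lemma 2 with $\bar u_j=1$. Hence $|\nabla_j\bar W|<1$ and $|\partial_\tau\bar W-1|\le3\kappa$.

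Define $\tau_n$ by $\bar W(\tau_n,n)=U(n)-4$ for $n\ne0$, and put $\tau_0=0$. For a predecessor $n'$ of $n$, the difference $\bar W(\tau_n,n')-\bar W(\tau_{n'},n')$ lies in $[L-6,2D+2]$. Therefore
$$L/2\le\tau_n-\tau_{n'}\le3D. \tag{7}$$
We prove the following by induction on $x+y$:
$$|W-\bar W|(\tau,n)\le e^{(\tau-\tau_n)/R}\qquad(\tau\le\tau_n), \tag{8}$$
$$-5e^{-\rho(\tau-\tau_n)/4}\le W(\tau,n)-U(n)\le\tfrac12e^{-\rho(\tau-\tau_n)/4}\qquad(\tau\ge\tau_n). \tag{9}$$
Both are trivial at the origin.

*Step 3. Before settling.* Let $Z=W-\bar W$ and $\tau\le\tau_n$. For a predecessor $n'=n-e_j$, the induction hypothesis gives
$$-5\le-Z(\tau,n')\le1.1(\tau-\tau_{n'})^++1 .$$
As long as (8) holds at $n$, it follows that
$$-7\le\nabla_jW(\tau,n)\le1.1(\tau-\tau_{n'})^++3\le R .$$

We claim that $\nabla W(\tau,n)$ lies in no well. If $\tau\le\tau_{n'}+L/2$ for some predecessor, the corresponding coordinate is below $L-2$. Otherwise, by (6) and (9), $W$ is within $1/10$ of $U$ at every predecessor. Since $W(\tau,n)\le U(n)-3$, each coordinate of $\nabla W-u(n)$ is below $-2$. This excludes the well of $u(n)$. At an interior state, $\nabla_2W-\nabla_1W$ is within $0.4$ of $u_2(n)-u_1(n)$. By Lemma 1, this excludes all other wells.

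Thus $F_0=1$ at both $\nabla W$ and $\nabla\bar W$, and $|\partial_\tau Z(\tau,n)|\le3\kappa\|\nabla Z(\tau,n)\|_\infty$. Put $\omega=e^{(\tau-\tau_n)/R}$. By (7), (8) and the bound on $Z(\tau,n')$ above, $|Z(\tau,n')|\le3R\omega$. If $|Z(\tau,n)|$ reached $\omega$ for a first time, we would have $|\partial_\tau Z|\le3\kappa(1+3R)\omega<\partial_\tau\omega$. This is impossible, so (8) holds.

*Step 4. Settling.* Let $Y=W(\tau,n)-U(n)$. By (8), $Y\in[-5,-3]$ at time $\tau_n$. The function $\Psi(Y)=F(\nabla U(n)+Y\mathbf 1)$ satisfies
$$\Psi(Y)/Y\le-\rho/2\qquad\text{for }Y\in[-5,1/2]\setminus\{0\}.$$
For $|Y|\le1/2$, this holds because $\Psi(0)=0$ and the slope is at most $-\rho+3\kappa$. For $Y\le-1/2$, it follows from $\Psi(Y)\ge0.8\rho|Y|-3\kappa R$.

Now put $\omega=e^{-\rho(\tau-\tau_n)/4}$. By (6), (7) and (9) at the predecessors, $|\partial_\tau Y-\Psi(Y)|<\rho\omega/8$. At $Y=-5\omega$, we get $\partial_\tau Y>5\rho\omega/4$. At $Y=\omega/2$, we get $\partial_\tau Y<-\rho\omega/8$. Neither barrier can be crossed, which proves (9).

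*Step 5. Parts (i) and (ii).* Bounds (8) and (9) imply
$$|W-\min(\bar W,U)|\le5. \tag{10}$$
The definition of $U$ gives
$$Lk\le U(k,2k)-Dk(1-f(k))\le8LXk=\rho Dk .$$
Together with $|\bar W-\tau|\le3\kappa\tau$, these bounds prove (i).

Let $\zeta_i(\tau)$ be the supremum of $|\bar W-\tau F^{\{1,2\}}(0)|$ over states with $\min(x,y)\ge i$. Then $\zeta_0\le6\kappa\tau$ and $\zeta_i\le6\kappa\int_0^\tau\zeta_{i-1}$. Hence
$$\zeta_k(Dk)\le(6\kappa Dk)^{k+1}/(k+1)!\le e^{-k}. \tag{11}$$
If $f(k)=0$, the lower bound on $U$ gives $\tau_{(k,2k)}\ge Dk+k$. Then (8) and (11) prove (ii).

*Step 6. Part (iii).* Fix a row $y\ge1$. By Lemma 1(a), its code equals some $\hat u$ for all large $x$. For these $x$,
$$w(x,y)=\phi_{\hat u}(w(x-1,y))-\nabla_1E(x,y-1).$$
Since $\phi_{\hat u}$ is a contraction, induction on $y$ shows that $\nabla E(x,y)$ converges as $x\to\infty$.

If the configuration is eventually constant, there are $x_0,y_0\ge3$ such that $u(n)=u(n-\pi)$ for $x>x_0$ and $y>y_0$. With probability tending to one, the walk of Lemma 3 started at $(k,2k)$ reaches row $y_0$ before its column falls below $k/2$. It meets no nonzero term $\Delta$ on the way. As $J_\pi$ is bounded, $J_\pi(k,2k)$ tends to $\lim_xJ_\pi(x,y_0)$. Thus $E(k,2k)/k$ converges, and so does $U(k,2k)/k$. Now apply (10) and (11). $\square$

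**Proof of Proposition 3.** *Step 1. Prices reveal shadow prices.* For $j=1,2$, firm A sells the limited product at price $p_j$ and a companion product at price $q_j$. The limited product has demand $d_j=12-2p_j+q_j$. The other data depend on the chosen property.

| | Symmetry | Substitutes |
|---|---|---|
| Companion demand | $8-2q_j+p_j$ | $12-2q_j$ |
| Price intervals | $p_j\in[0,2]$, $q_j\in[0,7/2]$ | $p_j,q_j\in[0,5]$ |
| Optimal prices | $q_j=3-\lambda_j/4$ | $p_j=4+7\lambda_j/15$, $q_j=4-2\lambda_j/15$ |
| $\lambda^*$ | $-2$ | $15/2$ |
| Sign $\varsigma$ | $-1$ | $+1$ |

Here $\lambda_j=\mu_j$ if product $j$ is in stock and $|\mu_j|\le1$. After a stockout, $\lambda_j=\lambda^*$ and $p_j=6+q_j/2$. The optimal prices follow from the first-order conditions. In the symmetric case, the cap on $p_j$ binds strictly before a stockout, and the cap on $q_j$ binds strictly after it. All other optima are interior.

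In the symmetric case, every affine function of $\lambda$ is thus an affine function of $q$. With substitutes, it is an affine function of $(p,q)$ with nonnegative slopes.

*Step 2. Gates.* For $\mu\in[-1,1]^I$ and $u=-R\mu$, set
$$G(\lambda)=1+3\rho-F_0^I(u)+\kappa\sum_{j\in I}u_j\ \in[2\rho,1+6\rho].$$
This defines $G$ on a square, two segments and a point, which are disjoint. Extend it to a $C^1$ function on the plane, and put $\eta=\kappa/20$.

We claim that there are rational affine functions $\ell_1,\dots,\ell_N$ and rational compact intervals $K_g$ such that, on $[-8,8]^2$,
$$\Bigl|\sum_g\operatorname{clip}_{K_g}\ell_g-\varsigma G\Bigr|<\eta,\qquad\Bigl\|\sum_gs_g\,\partial\ell_g-\varsigma\,\partial G\Bigr\|_1<\eta. \tag{12}$$
Here $\partial$ is the gradient in $\lambda$. The number $s_g$ is 1 if $\ell_g(\lambda)$ is interior to $K_g$, is 0 if it is outside $K_g$, and may take either value at an endpoint.

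To prove the claim, approximate $\varsigma G$ in $C^1$ by a rational polynomial. Every polynomial is a finite sum of univariate polynomials in the forms $\lambda_1+i\lambda_2$, $i=0,1,\dots$. Replace each summand by its linear interpolant on a fine rational grid. The interpolant is an affine function plus at most one term $\max(\ell,0)$ or $\min(\ell,0)$ per node. Each of these terms is a clipped affine function on the square. Any permitted choice of the $s_g$ gives the slope of an adjacent chord, and (12) follows.

*Step 3. The remaining products.* Write each $\ell_g$ as a function of A's prices, as in Step 1. Fix a small rational $\nu>0$, and then let $\beta>0$ be small and rational.

Firm B sells $N$ *gate* products, with prices $\hat p_g\in1+\nu K_g$, and one *relay* product, with price $p_r\in1+\varsigma\nu^2[\rho,1+7\rho]$. Firm A's main product has the fixed price $p_0=P=\beta^{-4}\nu^{-2}$. The demands are
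$$\hat d_g=\beta\,[2-\hat p_g+2\nu\ell_g]+\beta^2\nu(p_r-1),$$
$$d_r=\beta^2\Bigl[2-N\nu-p_r+\nu\sum_g(\hat p_g-1)\Bigr],$$
$$d_0=\beta^2(P-p_0)+\varsigma\beta^3(p_r-1).$$
In the symmetric case, add $2\beta\nu\sum_g(\partial\ell_g/\partial q_j)(\hat p_g-1)$ to the demand for companion $j$, and add $-\beta^3(p_0-P)$ to $d_r$. The market then has the chosen property. Set $T=\beta/4$.

For small $\nu$ and $\beta$, all intercepts and demands are positive and all rows are strictly diagonally dominant. Divide each $M_{ij}$ by $\sqrt{M_{ii}M_{jj}}$. The off-diagonal entries outside the two blocks of Step 1 then tend to zero with $\beta$. Those blocks have positive definite symmetric parts, so Assumption 1 holds.

The main product earns at rate $\hat G/\beta$, where $\hat G=\varsigma(p_r-1)/\nu^2\in[\rho,1+7\rho]$. All other terms in the stage payoffs stay bounded as $\beta\to0$, together with their derivatives, for $\mu\in[-1,1]^I$.

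*Step 4. Accuracy.* Substitute $p_0=P$. The stage equilibrium solves a system $p=\operatorname{clip}\mathcal A(p,\mu)$, where $\mathcal A_i$ is the unconstrained optimum of price $i$ given all other prices. The map $\mathcal A$ is affine, and its coefficients converge as $\beta\to0$. In the limit system A's prices are those of Step 1, and
$$\hat p_g=\operatorname{clip}(1+\nu\ell_g),\qquad p_r=\operatorname{clip}\Bigl(1+\nu\sum_g(\hat p_g-1)\Bigr).$$
By (12), the relay price is interior in the limit, and $\hat G=\varsigma\sum_g\operatorname{clip}_{K_g}\ell_g$.

For each $\beta$, choose $\delta_0$ so small that perturbations preserve the strict conditions of Step 3. Require also that they change the coefficients of $\mathcal A$, of the demands and of the stage payoffs by at most $\beta$. We claim that for small $\beta$, and for all these perturbations, $\beta H^I-G$ is bounded by $2\eta$ and is $2\eta$-Lipschitz on $[-1,1]^I$.

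Take any sequence of perturbed markets with $\beta\to0$, and any sequence of points $\mu$. Along a subsequence, $\mu$ and the equilibrium prices converge, and the limit solves the limit system. Hence $\beta H^I$ tends to $\hat G$, which is within $\eta$ of $G$. This proves the bound on values.

For almost every $\mu$, each price is locally either equal to $\mathcal A_i$ or held at an endpoint. At such points,
$$\partial_\mu p=S\,(\mathcal A_p\,\partial_\mu p+\mathcal A_\mu)$$
for a diagonal 0–1 matrix $S$. Take a sequence of such points, and pass to a subsequence as above on which $S$ is constant. In the limit, $\mathrm{Id}-S\mathcal A_p$ is block triangular with invertible diagonal blocks, so $\partial_\mu p$ converges.

We have $S_{ii}=1$ if the limit of $\mathcal A_i$ is interior to its price interval, and $S_{ii}=0$ if it is outside. Only for gates can that limit be an endpoint. Therefore $\beta\,\partial_\mu H^I$ tends to $\varsigma\sum_gS_{gg}\,\partial_\mu\ell_g$, which is within $\eta$ of $\partial_\mu G$ by (12). This proves the Lipschitz bound.

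Since $G=1+3\rho$ when $I=\emptyset$, and $4\eta<\kappa/4$, the claim gives (i) and the first half of (ii). As $\beta\to0$, we also have $4\Pi\to1+7\rho$, while $Td_j$ and $Tr_B^I$ tend to zero. This gives the rest of (ii) and (iii).

*Step 5. Computability.* Fix a rational market and a rational $\delta_0$. The assertion that all its $\delta_0$-perturbations have the properties in the proposition is a first-order sentence about the real numbers. Indeed, $F_0$ is piecewise polynomial, and $H^I$ is defined by polynomial inequalities. Such sentences are decidable (Tarski 1951). Enumerate the rational markets with the chosen property and the rational radii, and test each pair. Steps 1–4 show that the search ends. $\square$

## References

Betancourt JM, Hortaçsu A, Öry A, Williams KR (2024) Dynamic price competition with capacity constraints. NBER Working Paper 32673.

Brémaud P (1981) *Point Processes and Queues: Martingale Dynamics* (Springer, New York).

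Bressan A, Shen W (2004) Semi-cooperative strategies for differential games. *Internat. J. Game Theory* 32(4):561–593.

Crandall MG, Lions P-L (1984) Two approximations of solutions of Hamilton–Jacobi equations. *Math. Comp.* 43:1–19.

Cubitt TS, Perez-Garcia D, Wolf MM (2015) Undecidability of the spectral gap. *Nature* 528:207–211.

Daskalakis C, Goldberg PW, Papadimitriou CH (2009) The complexity of computing a Nash equilibrium. *SIAM J. Comput.* 39(1):195–259.

Dudey M (1992) Dynamic Edgeworth–Bertrand competition. *Quart. J. Econom.* 107(4):1461–1477.

Gallego G, Hu M (2014) Dynamic pricing of perishable assets under competition. *Management Sci.* 60(5):1241–1259.

Gallego G, van Ryzin G (1994) Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Sci.* 40(8):999–1020.

Gallego G, van Ryzin G (1997) A multiproduct dynamic pricing problem and its applications to network yield management. *Oper. Res.* 45(1):24–41.

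Gamarnik D, Katz D (2009) On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Ann. Appl. Probab.* 19(5):2008–2037.

Hartmanis J, Stearns RE (1965) On the computational complexity of algorithms. *Trans. Amer. Math. Soc.* 117:285–306.

Imai K, Alhazov A (2010) On universality of radius 1/2 number-conserving cellular automata. *Unconventional Computation*, Lecture Notes in Computer Science, Vol. 6079 (Springer, Berlin).

Lin KY, Sibdari S (2009) Dynamic price competition with discrete customer choices. *Eur. J. Oper. Res.* 197(3):969–980.

Martínez-de-Albéniz V, Talluri K (2011) Dynamic price competition with fixed capacities. *Management Sci.* 57(6):1078–1093.

Morita K, Imai K (2001) Number-conserving reversible cellular automata and their computation-universality. *RAIRO Theor. Inform. Appl.* 35(3):239–258.

Pinkus A (1999) Approximation theory of the MLP model in neural networks. *Acta Numerica* 8:143–195.

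Renault J, Ziliotto B (2014) Hidden stochastic games and limit equilibrium payoffs. arXiv:1407.3028.

Tarski A (1951) *A Decision Method for Elementary Algebra and Geometry* (University of California Press, Berkeley).

Topkis DM (1998) *Supermodularity and Complementarity* (Princeton University Press, Princeton, NJ).

Ummels M, Wojtczak D (2011) The complexity of Nash equilibria in stochastic multiplayer games. *Logical Methods Comput. Sci.* 7(3). arXiv:1109.4017.

Wang Y, Wang H (2022) Constant regret resolving heuristics for price-based revenue management. *Oper. Res.* 70(6). arXiv:2009.02861.
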